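\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Theorem}{Theorem}
\newtheorem*{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Raising the Tents Together: A Short Proof of the LandscapeSHAP Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinate of a persistence landscape is the $k$-th largest of a list of tent values, one for each point of a persistence diagram. Mili\'cevi\'c recently gave a closed form for the Shapley values of the resulting cooperative game, by writing the game as an integral of threshold games and solving each of them.

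We give a proof that needs no decomposition of the game, no integral and no count of pivotal players. It rests on one observation: the credit of a point does not change when tents above it are raised. The formula can then be read off by raising all the tents together from the ground, as in the serial cost sharing of Moulin and Shenker. The proof uses neither the Linearity nor the Null player axiom, and it shows that Efficiency, Symmetry and Marginality determine the allocation on landscape games.
\end{abstract}

\section{Introduction}

Persistent homology summarizes a filtered space by a persistence diagram, a multiset of birth-death pairs. The persistence landscape of Bubenik \cite{Bubenik} converts a diagram into an input for a machine learning model. Each diagram point contributes a tent function, and the landscape coordinate $\lambda(k,m)$ is the height of the $k$-th highest tent over $m\in\mathbb{R}$.

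To explain a prediction in terms of homology classes, one has to divide $\lambda(k,m)$ among the diagram points. LandscapeSHAP \cite{Milicevic} does this with the Shapley value \cite{Shapley} of the game $v_{(k,m)}$, in which a set of points is worth the $(k,m)$ coordinate of its own landscape. The main theorem of \cite{Milicevic} replaces the exponentially long sum defining this value by a closed form. The purpose of this note is to prove that theorem more simply.

\subsection*{Our contributions}

Sort the tent values of an $N$-point diagram at $m$ as $t_{(1,m)}\ge\dots\ge t_{(N,m)}$, put $t_{(N+1,m)}=0$, and let $r_i$ be the position of point $i$ in this list. The following is \cite[Theorem 3.3]{Milicevic}.

\begin{Theorem}[Theorem \ref{thm:main}]
For all $k\ge1$, all $m\in\mathbb{R}$ and every diagram point $i$,
\[
\varphi_i(v_{(k,m)})=\sum_{j=\max(r_i,k)}^{N}\frac{t_{(j,m)}-t_{(j+1,m)}}{j}.
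\]
\end{Theorem}

The idea is to let all the tents rise together from height $0$, each stopping when it reaches its own height. A tent that has stopped gets no further credit (Lemma \ref{lem:above}). The tents still rising are tied, so they share equally whatever the landscape gains. This explains every part of the formula. The numerator is the distance between two stops and the denominator is the number of tents still rising. The credit of point $i$ stops growing when either its own tent or the $k$-th highest tent stops.

Since the argument assumes very little about the allocation rule, it also gives a uniqueness statement.

\begin{Corollary}[Corollary \ref{cor:unique}]
For fixed $N$ and $k$, a rule on landscape games that satisfies Efficiency, Symmetry and Marginality is given by the formula above.
\end{Corollary}

Section \ref{sec:prelim} fixes the definitions and Section \ref{sec:games} contains the proof. Section \ref{sec:models} deduces the formula for linear models, and Section \ref{sec:discussion} indicates where the argument stops.

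\subsection*{Related works}

\paragraph{Landscape games.}
The proof in \cite{Milicevic} is the simplest earlier proof for general $k$ that we know. It introduces a threshold game for every real level and proves that $v_{(k,m)}$ is the integral of these games. It solves each one by identifying its null, symmetric and pivotal players. It then moves the Shapley value under the integral and integrates a step function. Remark \ref{rem:compare} compares this with our argument.

\paragraph{Airport games and serial cost sharing.}
The case $k=1$ is the airport game, solved by Littlechild and Owen \cite{LittlechildOwen}. The principle behind our proof is that shares are determined once equal agents are treated equally and no agent's share depends on demands larger than its own. This principle is due to Moulin and Shenker \cite{MoulinShenker}, and its use for $k=1$ is well known; see the survey \cite{Thomson}. The use of marginal contributions in place of Linearity is due to Young \cite{Young}. For $k=1$, Corollary \ref{cor:unique} is the known fact that his axiomatization holds on airport games \cite{MoulinShenker,Markus}. What we add is the observation that the serial principle holds for every order statistic, and so proves the theorem for all $k$ at once.

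\paragraph{Nearest neighbor and top $k$ games.}
The game $v_{(k,m)}$ is the sum of the top $k$ values minus the sum of the top $k-1$ values, so results on such sums give other routes to the formula. Jia et al.\ \cite[Theorem 1]{Jia} found a recursion for nearest neighbor games which, with real numbers in place of their $0$--$1$ scores, is a recursion for top $k$ sums. Their proof uses a formula for differences of Shapley values and an identity for sums of binomial ratios. Bei et al.\ \cite[Appendix B]{Bei} treat a class of games containing top $k$ sums by conditioning on the $k$-th largest of the earlier arrivals. We need neither calculation.

\section{Preliminaries}\label{sec:prelim}

Here we collect the definitions and the three properties of the Shapley value that we use.

\subsection{Shapley values}

\begin{definition}\label{def:shapley}
A \emph{game} on the players $[N]=\{1,\dots,N\}$ is a function $v:2^{[N]}\to\mathbb{R}$ with $v(\varnothing)=0$. The \emph{marginal contribution} of $i$ to a coalition $S\subset[N]\setminus\{i\}$ is $v(S\cup\{i\})-v(S)$. The \emph{Shapley value} $\varphi_i(v)$ is the average, over the $N!$ orderings of the players, of the marginal contribution of $i$ to the set of its predecessors.
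\end{definition}

The following properties are standard.
\begin{itemize}
\item \textbf{Efficiency.} The values $\varphi_i(v)$ add up to $v([N])$.
\item \textbf{Symmetry.} If exchanging $i$ and $j$ leaves $v$ unchanged, then $\varphi_i(v)=\varphi_j(v)$.
\item \textbf{Marginality.} If $i$ has the same marginal contribution to every coalition in $v$ as in $w$, then $\varphi_i(v)=\varphi_i(w)$.
\end{itemize}
The first holds because the contributions along an ordering telescope. The second follows by exchanging $i$ and $j$ in each ordering. The third is immediate from the definition.

\subsection{Persistence landscapes}

Let $D=\{(b_i,d_i)\}_{i=1}^N$ be a persistence diagram. The \emph{tent function} of point $i$ is
\[
\ell_i(m)=\max\bigl(0,\min(m-b_i,\,d_i-m)\bigr).
\]
The \emph{sorted list} of finitely many nonnegative numbers consists of those numbers in nonincreasing order, followed by infinitely many zeros. The landscape value $\lambda(k,m)$ is the $k$-th entry of the sorted list of $\ell_1(m),\dots,\ell_N(m)$.

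\section{Shapley values of landscape games}\label{sec:games}

Here we prove the closed form. The layer $k\ge1$ is fixed throughout.

\subsection{Games from tent heights}

Give each player $i$ a \emph{height} $x_i\ge0$, and let $v_x(S)$ be the $k$-th entry of the sorted list of $(x_i)_{i\in S}$. The \emph{landscape game} $v_{(k,m)}$ of $D$ is the game $v_x$ with $x_i=\ell_i(m)$.

\begin{lemma}\label{lem:above}
The marginal contributions of player $i$, and hence its Shapley value, do not change when we raise other players whose heights are already at least $x_i$.
\end{lemma}

\begin{proof}
When $i$ joins $S$, insert $x_i$ in the sorted list directly after the members of $S$ of height at least $x_i$. If there are $k$ or more such members, the $k$-th entry stays in place and $i$ contributes $0$. If there are fewer, the $k$-th entry lies beyond them both before and after the insertion. In neither case does it matter how high they are.
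\end{proof}

\subsection{Closed form solution}

Let $t_{(j,m)}$ be the $j$-th entry of the sorted list of all tent values at $m$, and let $r_i$ be the position of player $i$, with ties broken in any way. Empty sums are $0$.

\begin{theorem}[{\cite[Theorem 3.3]{Milicevic}}]\label{thm:main}
For all $k\ge1$, all $m\in\mathbb{R}$ and every diagram point $i$,
\[
\varphi_i(v_{(k,m)})=\sum_{j=\max(r_i,k)}^{N}\frac{t_{(j,m)}-t_{(j+1,m)}}{j}.
\]
\end{theorem}

\begin{proof}
Number the players so that $r_i=i$, and write $t_j=t_{(j,m)}$. Start with all heights, and hence all Shapley values, equal to $0$. For $j=N,N-1,\dots,1$, raise the first $j$ players together:
\[
(\underbrace{t_{j+1},\dots,t_{j+1}}_{j},\,t_{j+1},\dots,t_N)
\ \longrightarrow\
(\underbrace{t_{j},\dots,t_{j}}_{j},\,t_{j+1},\dots,t_N).
\]
By Efficiency the total credit is the $k$-th entry, which grows by $t_j-t_{j+1}$ if $j\ge k$ and by $0$ otherwise. By Lemma \ref{lem:above}, the credit of each player after the first $j$ is unchanged. The first $j$ players are tied before and after the step, so by Symmetry they share the increase equally. Thus player $i$ gains $(t_j-t_{j+1})/j$ in each step with $j\ge\max(i,k)$ and nothing in the others. The last step ends at $(t_1,\dots,t_N)$, whose game is $v_{(k,m)}$.
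\end{proof}

Tied tent values, zero tent values and the case $k>N$ are all covered by this argument as it stands.

\begin{corollary}\label{cor:unique}
Fix $N$, $k$ and $m$. Let $\psi$ assign a vector in $\mathbb{R}^N$ to the game $v_{(k,m)}$ of every $N$-point diagram. If $\psi$ satisfies Efficiency, Symmetry and Marginality on these games, then it is given by the formula of Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
Every $v_x$ is such a game: take the point $(m-x_i,m+x_i)$ if $x_i>0$ and the point $(m,m+1)$ if $x_i=0$. When all heights are $0$, Efficiency and Symmetry force $\psi=0$. The rest of the preceding proof uses only the three stated properties, so it applies to $\psi$.
\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{Milicevic} takes about a page, and it can be shortened by replacing the integral with a finite sum. Even then it has to decompose $v_{(k,m)}$, solve the component games, and reassemble their values by Linearity. Here Lemma \ref{lem:above} makes that scheme unnecessary. The two arguments are related, since the games before and after one of our steps differ by a multiple of a threshold game. However, we never need to identify this difference or assign a value to it. This is why our proof applies to the rules of Corollary \ref{cor:unique}, which are not assumed to respect sums of games.
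\end{remark}

\begin{example}
Take the diagram $\{(0,24),(3,25),(5,15)\}$ with $m=12$ and $k=2$. The tent values are $12$, $9$ and $3$, and the proof runs as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
step & heights & second largest height & Shapley values\\
\hline
start & $(0,0,0)$ & $0$ & $(0,0,0)$\\
$j=3$ & $(3,3,3)$ & $3$ & $(1,1,1)$\\
$j=2$ & $(9,9,3)$ & $9$ & $(4,4,1)$\\
$j=1$ & $(12,9,3)$ & $9$ & $(4,4,1)$\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Linear models}\label{sec:models}

Here we pass from a single coordinate to a prediction, recovering \cite[Theorem 4.1]{Milicevic} in explicit form. Fix a number of layers $K$ and a finite grid $M\subset\mathbb{R}$. The landscape of a coalition $S$ is the array $\Lambda(S)=(v_{(k,m)}(S))_{k\le K,\,m\in M}$, and a model $f$ defines the game $v_f(S)=f(\Lambda(S))-f(\Lambda(\varnothing))$. Write $r_i(m)$ for the position of player $i$ at the grid point $m$.

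\begin{corollary}\label{cor:linear}
If $f(\lambda)=b+\sum_{k,m}w_{(k,m)}\lambda(k,m)$, then
\[
\varphi_i(v_f)=\sum_{k,m}w_{(k,m)}\sum_{j=\max(r_i(m),k)}^{N}\frac{t_{(j,m)}-t_{(j+1,m)}}{j}.
\]
\end{corollary}

\begin{proof}
We have $v_f=\sum_{k,m}w_{(k,m)}v_{(k,m)}$, and the average in Definition \ref{def:shapley} is linear in the game. Apply Theorem \ref{thm:main} to each term.
\end{proof}

\section{Discussion}\label{sec:discussion}

The closed form holds because the credit of a point does not depend on how far the higher tents rise above it. This property can fail once a model couples different layers. For example, let $f(\lambda)=\lambda(1,m)\lambda(2,m)$ and take two points with heights $x_1\ge x_2>0$. Each receives $x_1x_2/2$, so the credit of the lower point depends on the height of the upper one. Exact formulas for models with such interactions, asked for in \cite[Section 8]{Milicevic}, therefore need more than the argument given here.

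\end{document}
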